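# A Shannon–Stam Type Inequality for Quadratic Maps: Dimension-Free Distribution Fitting in Chance Constrained Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constraint with non-Gaussian uncertainty can be made safe by using a fitted distribution and lowering the outage target according to the Kullback–Leibler (KL) divergence of the fit. With $N$ independent, identically distributed entries this divergence is proportional to $N$, and the lowered target vanishes exponentially. We show that for quadratic constraints the dependence on $N$ is unnecessary. Let $\xi$ have independent entries with mean zero, unit variance, densities at most $Ke^{-|x|/K}$, and KL divergence at most $d$ from the standard Gaussian. Let $G$ be a standard Gaussian vector. Then every map $Q:\mathbb R^N\to\mathbb R^m$ of degree at most two satisfies
$$D(Q(\xi)\|Q(G))\le C(K)\,m^2d\log^a(2+m/d),$$
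where $a$ is an absolute constant. No condition is placed on the rank, definiteness or influences of $Q$. For fixed $m$ the bound is optimal up to the constant and the power of the logarithm, which must be at least two. It yields a Gaussian safe approximation whose outage target is independent of $N$. When the entries also share a random scale, the worst-case divergence of a Gaussian or multivariate t fit equals the divergence between the true and fitted scales, up to the same error.

**Index Terms:** Chance-constrained programming, quadratic map, Shannon–Stam inequality, t-distribution, safe approximation.

## I. Introduction

Mean square error (MSE) and signal-to-interference requirements are quadratic in the uncertain channel. Many tools for the resulting chance-constrained programming (CCP) problems need a Gaussian or otherwise simple law. A general way to apply them to other laws is to fit a simple distribution and protect against all laws in a KL ball around it [1], [2]. He [1] developed this method for quadratic constraints, analysed the regularized outage probability, and compared t fits with Gaussian fits.

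The radius used in [1] is the divergence between the full uncertainty vectors, which adds over independent entries. The constraint, however, sees only a few quadratic functions of the vector. Their coefficients depend on the decision, so the radius that is needed is the largest divergence that any quadratic map can retain. This paper bounds that radius.

For linear maps the answer is classical. If standardized independent entries have divergence at most $d$ from the Gaussian, one linear form retains at most $d$, by the Shannon–Stam inequality [3]. Zamir and Feder [4] showed that $m$ linear forms retain at most $md$.

For nonlinear maps, the closest results are of three kinds.

- Invariance principles compare polynomials of independent and Gaussian variables when the influences are small, in weak metrics [5] or in total variation [6]–[8]. The papers [7], [8] also bound total variation by powers of weaker distances.
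- Entropic limit theorems compare Wishart matrices [9] or Gaussian chaoses [10] with a normal limit.
- Hanson–Wright inequalities [11] give dimension-free tail bounds, but these do not approach the Gaussian outage as $d\to0$.

To our knowledge, no dimension-free KL bound valid for all quadratic maps was known, even for $m=1$. Total variation estimates cannot supply one, since the density of $Q(G)$ may be extremely small where $Q(\xi)$ has mass. For $m>1$ a density need not exist at all.

We prove such a bound for independent entries with bounded, exponentially decaying densities. The proof constructs a vector $Y$ whose *entire law* has dimension-free divergence from the Gaussian, and for which $Q(Y)=Q(\xi)$ holds exactly with high probability.

Several ingredients come from earlier work. The martingale embedding and the conversion of diffusion errors into drift are due to Föllmer, Lehec, Eldan, Mikulincer and Zhai [12]–[14]. Klartag [15] confined a localization process to a level set of a holomorphic map. Barvinok and Rudelson [16] identified the role of the sum of squares of an orthonormal basis in quadratic systems. Our normalization is a determinant minimization in the manner of Lewis [17].

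Section II formulates the problem, and Section III proves the inequality. Section IV derives safe approximations and compares t and Gaussian fits. Section V treats transceiver design, Section VI examines sharpness, and Section VII concludes.

*Notation:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $\|\zeta\|_q=(\mathbb E|\zeta|^q)^{1/q}$. The coordinate vectors are $e_i$, and $\dagger$ is the Moore–Penrose inverse. $D(X\|Y)$ is the KL divergence between the laws of $X$ and $Y$, and $G$ is a standard Gaussian vector. A *quadratic map* has real polynomial components of degree at most two. The positive constants $C,c$ depend only on $K$. The exponent $a\ge1$ is absolute. All three may change from line to line.

## II. Problem Formulation and Analysis

Consider
$$\min_{\mathbf w}\ h(\mathbf w)\qquad\text{s.t.}\qquad \mathbb P\{Q_{\mathbf w}(\xi)\in\mathcal O_{\mathbf w}\}\le p,\tag{1}$$
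where $Q_{\mathbf w}:\mathbb R^N\to\mathbb R^m$ is a quadratic map, $\mathcal O_{\mathbf w}$ is a Borel outage set, and $0<p<1$. Both may depend on $\mathbf w$ arbitrarily. An uncertainty $\mu+\Sigma^{1/2}\xi$ is covered by absorbing the affine map into $Q_{\mathbf w}$.

**Assumption 1.** The entries $\xi_i$ are independent, with mean zero, variance one and densities $f_i(x)\le Ke^{-|x|/K}$, where $K\ge1$. The number $d\in(0,2+\log K]$ satisfies $D(\xi_i\|G_1)\le d$ for all $i$.

The value $d=2+\log K$ is always admissible, because $D(\xi_i\|G_1)=\int f_i\log f_i+\frac12\log(2\pi e)$. Standardized log-concave densities satisfy the density bound with an absolute $K$. Every standardized finite mixture of nondegenerate Gaussians satisfies it with some $K$.

For a radius $b>0$, the regularized outage probability is
$$\phi(p,b)=\max_{z>0}\frac{e^{-b}(1+z)^p-1}{z}.\tag{2}$$
The maximum is attained [1, Theorem 1]. Suppose that the true law has divergence at most $b$ from the fitted law, and that they give an event probabilities $p_0$ and $p_1$. The variational formula for the divergence gives $p_0\log(1+z)\le b+\log(1+zp_1)$. Hence
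$$p_1\le\phi(p,b)\quad\Longrightarrow\quad p_0\le p.\tag{3}$$

Substituting $s=e^{-b/p}(1+z)$ in (2) and using $s^p-1\le p(s-1)$ gives $\phi(p,b)\le pe^{-b/p}$. With the full-vector radius $b=Nd$, the Gaussian target is therefore at most $pe^{-Nd/p}$.

## III. Dimension-Free Divergence of the Quadratic Map

**Theorem 1.** *There are an absolute constant $a$ and a constant $C=C(K)$ such that, under Assumption 1, every quadratic map $Q:\mathbb R^N\to\mathbb R^m$ satisfies*
$$D(Q(\xi)\|Q(G))\le d_m:=C\,m^2d\log^a(2+m/d).\tag{4}$$
*Moreover, for every Borel set $\mathcal O$ and every $L\ge C\log(2+m)$,*
$$\mathbb P\{Q(\xi)\in\mathcal O\}\le e^{-L}+e^{m^2L^a}\,\mathbb P\{Q(G)\in\mathcal O\}^{1/2}.\tag{5}$$

The theorem follows from a coupling.

**Proposition 1.** *In the setting of Theorem 1, for every $L\ge L_0:=C\log(2+m/d)$ there is a coupling of $\xi$ with a vector $Y\in\mathbb R^N$ such that, for all Borel sets $\mathcal B$,*
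$$\mathbb P\{Q(Y)\ne Q(\xi)\}\le e^{-L},\qquad D(Y\|G)\le m^2L^ad,\qquad \mathbb P\{Y\in\mathcal B\}\le e^{m^2L^a}\mathbb P\{G\in\mathcal B\}^{1/2}.\tag{6}$$

*Proof of Theorem 1:* The first and third bounds in (6) give (5) for $L\ge L_0$. Choosing $d=2+\log K$ gives the stated range of $L$.

Letting $L\to\infty$ in (5) shows that the law of $Q(\xi)$ has a density $e^\ell$ with respect to that of $Q(G)$. Put $s_L=4m^2L^a$. Since $\mathbb P\{\ell(Q(G))>s\}\le e^{-s}$, we get $\mathbb P\{\ell(Q(\xi))>s_L\}\le2e^{-L}$ for $L\ge L_0$. With $s=s_{L_0}$, integration yields
$$\mathbb E(\ell(Q(\xi))-s)_+\le Cm^2L_0^ae^{-L_0}.$$

Let $\bar\ell$ be $\ell$ clipped to $[-s,s]$, so that $\mathbb Ee^{\bar\ell(Q(G))}\le1+e^{-s}$. Take $Y$ from Proposition 1 with $L=L_0$. The variational formula gives
$$\mathbb E\bar\ell(Q(\xi))\le\mathbb E\bar\ell(Q(Y))+2se^{-L_0}\le m^2L_0^ad+e^{-s}+2se^{-L_0}.$$
Now use $\ell\le\bar\ell+(\ell-s)_+$ and $e^{-L_0}\le d$. ■

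The rest of this section proves Proposition 1.

### A. Two Lemmas on Stochastic Integrals

**Lemma 1.** *Under Assumption 1, there are a standard Brownian motion $B$ and an adapted process $\Gamma_t=\mathrm{Diag}(\Gamma_{i,t})$ on $[0,1]$ with the following properties. The pairs $(B_i,\Gamma_i)$ are independent, and $x_t=\int_0^t\Gamma_s\,dB_s$ satisfies $x_1\overset d=\xi$. For all $i,t$ and $q\ge1$,*
$$\mathbb E\Gamma_{i,t}^2=1,\qquad\|\Gamma_{i,t}\|_q\le Cq^2,\qquad\mathbb E\,x_{i,1}B_{i,1}=\rho,$$
*where $\rho\in[c,1]$ does not depend on $i$. Furthermore,*
$$\mathcal E_i:=\int_0^1\frac{(\Gamma_{i,t}-1)^2}{1-t}\,dt\qquad\text{satisfies}\qquad\mathbb E\mathcal E_i\le Cd,\quad\|\mathcal E_i\|_q\le Cq^3.$$

*Proof:* See Appendix A. ■

The entropy bound of [13, Eq. (9)] measures the distance of a diffusion matrix from the identity. We need a version that lets the matrix converge to a random limit.

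**Lemma 2.** *Let $V_t,Z_t$ be progressively measurable square matrices and $u_t$ a progressively measurable vector, with $\|V_t\|,\|V_t^{-1}\|\le\kappa$ for a constant $\kappa$. Put $Y^\circ=\int_0^1(V_t+Z_t)\,dB_t+\int_0^1u_t\,dt$ and*
$$\mathcal C^2=\|V_1-I\|_F^2+\int_0^1\frac{\|V_t-V_1\|_F^2+\|Z_t\|_F^2}{1-t}\,dt+\Big(\int_0^1\frac{|u_t|\,dt}{\sqrt{1-t}}\Big)^2.$$
*If $\mathbb E\mathcal C^2<\infty$, then for every $\Theta>0$ there is a vector $Y$ such that, for all Borel $\mathcal B$ and $q\ge2$,*
$$D(Y\|G)\le C\kappa^{14}\mathbb E\mathcal C^2,\quad\ \mathbb P\{Y\in\mathcal B\}\le e^{\Theta/2}\mathbb P\{G\in\mathcal B\}^{1/2},\quad\ \mathbb P\{Y\ne Y^\circ\}\le\Big(\frac{C\kappa^7\sqrt q\,\|\mathcal C\|_q}{\sqrt\Theta}\Big)^q.$$

*Proof:* See Appendix B. ■

### B. Normalization of the Quadratic Map

Put $\delta=1/(mL^k)$, where the absolute constant $k$ will be fixed in Section III-D. Until then, the exponents $a$ do not depend on $k$. By enlarging the constant in $L_0$, we may assume that $L$ exceeds any required constant depending on $K$, and that
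$$e^L\ge\max\{2m/\delta,\ 1/d\}.\tag{7}$$

For each $j$, adjoin $\lceil2/\delta\rceil$ new standard Gaussian entries $x_{jl}$ and add $\frac\eta2\sum_lx_{jl}^2$ to $Q_j$. It suffices to prove (6) for these maps, uniformly in $\eta>0$. Indeed, the third bound makes the couplings tight as $\eta\to0$. In a weak limit the first bound survives by the portmanteau theorem and the second by lower semicontinuity. The third survives for open sets, and hence for Borel sets. The new entries can then be discarded.

Keep the symbols $N,Q$ for the enlarged problem. Dropping constants, write
$$Q_j(x)=\tfrac12x^TA_jx+b_j^Tx,\qquad A_j=A_j^T,\qquad\bar A_j=[A_j\ \ b_j].$$

**Lemma 3.** *After an invertible linear change of the $m$ outputs of the enlarged map, there is a matrix $0\prec R\preceq I$ such that $F_j=R^{1/2}\bar A_j$ are orthonormal in the Frobenius inner product and*
$$\sum_jF_jF_j^T=\delta(I-R).\tag{8}$$

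*Proof:* For an $m\times m$ matrix $T\succ0$, let
$$\mathcal N(T)=\sum_{j,l}T_{jl}\bar A_j\bar A_l^T,\qquad\Phi(T)=\delta\log\det(I+\mathcal N(T)/\delta)-\log\det T.$$
The matrix $\mathcal N(T)$ is positive semidefinite and block diagonal, with blocks $\eta^2T_{jj}I$ on the new entries. Therefore
$$\Phi(T)\ge\sum_j\big[2\log(1+\eta^2T_{jj}/\delta)-\log T_{jj}\big]+\log\frac{\prod_jT_{jj}}{\det T}.$$
By Hadamard's inequality, the sublevel sets of $\Phi$ are compact in the positive definite cone. At a minimizer put $R=(I+\mathcal N(T)/\delta)^{-1}$. Stationarity reads $\mathrm{Tr}(R\bar A_j\bar A_l^T)=(T^{-1})_{jl}$. Replacing $Q$ by $T^{1/2}Q$ gives orthonormality, and $R^{1/2}\mathcal N(T)R^{1/2}=\delta(I-R)$ gives (8). ■

Let $S$ be the spectral projection of $R$ onto the eigenvalues at most $1/2$, and let $S^\perp=I-S$. The trace of (8) gives $\mathrm{Tr}(I-R)=m/\delta$, so
$$\mathrm{Tr}\,S\le2m/\delta,\qquad\|S^\perp R^{-1/2}\|\le\sqrt2.\tag{9}$$
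Let $J(x)$ be the $m\times N$ Jacobian of $Q$, and put $P(x)=J(x)R^{1/2}$. By (8),
$$\|J(x+R^{1/2}z)-J(x)\|_F\le\sqrt\delta\,|z|.\tag{10}$$

### C. The Uncorrected Process

We first keep $x_t$ on the range of $S$ and replace it by Brownian motion elsewhere. Define
$$y_t^0=Sx_t+S^\perp B_t,\qquad\Delta_t=\Gamma_t-I,\qquad U_t^0=I+S\Delta_t,\qquad M_t^0=J(y^0_t)-J(x_t).$$
Then $dy^0=U^0dB$, and Itô's formula gives
$$d\big(Q(y^0)-Q(x)\big)=\big(M^0U^0-J(x)S^\perp\Delta\big)dB+\alpha\,dt,\qquad\alpha_j=\tfrac12\mathrm{Tr}\,A_j(U^0U^{0T}-\Gamma^2).\tag{11}$$
Since $\mathbb Ex_1B_1^T=\rho I$, the centered vector $y_1^0$ has covariance $I$. Thus $\mathbb EQ(y_1^0)=\mathbb EQ(x_1)$, that is,
$$\int_0^1\mathbb E\alpha_t\,dt=0.\tag{12}$$
Put
$$t_1=1-\rho/4,\qquad\Xi=Q(y^0_{t_1})-Q(x_{t_1})-\int_0^{t_1}\mathbb E\alpha_t\,dt,\qquad\Lambda_t=P(x_t)P(y_t^0)^T.$$

The following convention keeps track of logarithmic factors. A random variable $\zeta\ge0$ is *moderate* if $\|\zeta\|_q\le q^a$ for all $q\ge L$. It is *small* if also $\mathbb E\zeta^2\le L^ad$. We write $\mathsf c$ and $\mathsf s$ for moderate and small variables, which may change from line to line. Exponents are uniform over indexed families.

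Sums and products of boundedly many moderate variables are moderate. Both classes are preserved by root-mean-square averages with deterministic weights. For moderate $\zeta,\chi$, Hölder's inequality and (7) give
$$\mathbb E\zeta^2\chi^2\le(\mathbb E\zeta^2)^{1-1/L}(\mathbb E\zeta^2\chi^{2L})^{1/L}\le L^a(\mathbb E\zeta^2+d).\tag{13}$$
In particular, $\mathsf s\mathsf c$ is small. By Markov's inequality, a moderate variable with exponent $a$ satisfies
$$\mathbb P\{\mathsf c\ge L^{a+1}\}\le L^{-L}.\tag{14}$$
Finally, for a vector or matrix process let $\|X\|_\star^2=\int_0^1\|X_t\|_F^2\,\frac{dt}{2\sqrt{1-t}}$.

**Lemma 4.** *The following estimates hold.*

*(a) $\sup_t(\|P(x_t)\|+\|M_t^0\|)\le\mathsf c$, and $\|U_t^0\|$ is moderate for each $t$.*

*(b) $\sup_t\|\Lambda_t-\mathbb E\Lambda_t\|\le\sqrt{m\delta}\,\mathsf c$. For $t\ge t_1$ and $|\theta|=1$, one has $\theta^T(\mathbb E\Lambda_t)\theta\ge\rho/2$.*

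*(c) $\sup_t\|M_t^0\|_F\le\sqrt m\,\mathsf s$, and*
$$\int_0^1\frac{\|J(x_t)S^\perp\Delta_t\|_F^2}{1-t}\,dt\le m\,\mathsf s^2,\qquad\int_0^1\frac{\|S\Delta_t\|_F^2}{1-t}\,dt\le\frac m\delta\,\mathsf s^2.$$

*(d) $\|\alpha-\mathbb E\alpha\|_\star+|\Xi|\le\sqrt m\,\mathsf s$.*

*Proof:* See Appendix C. ■

### D. Steering to the Level Set

We seek a process $y_t=y_t^0+R^{1/2}z_t$ with $Q(y_1)=Q(x_1)$. Let $z_t=0$ for $t\le t_1$, and afterwards let $dz=H\,dB+u\,dt$. Write
$$M=J(y)-J(x),\qquad U=U^0+R^{1/2}H,\qquad\beta_j=\tfrac12\mathrm{Tr}\,A_j(UU^T-U^0U^{0T}),$$
and choose
$$H=-P(y)^\dagger\big(MU^0-J(x)S^\perp\Delta\big),\qquad u=-P(y)^\dagger\Big(\alpha-\mathbb E\alpha+\beta+\frac{\Xi}{1-t_1}\Big).\tag{15}$$

Let $a_1$ exceed the exponent in Lemma 4(a) by one. Stop at the first time $\tau\in[t_1,1]$ at which one of the inequalities
$$\|P(x_t)\|+\|M^0_t\|<L^{a_1},\qquad\|\Lambda_t-\mathbb E\Lambda_t\|<\rho/8,\qquad\sqrt\delta\,|z_t|<\rho L^{-a_1}/8\tag{16}$$
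fails. Put $\tau=1$ if none fails, and set $H=0$, $u=0$ outside $[t_1,\tau)$.

*The equation is well defined.* Under (16), Lemma 4(b) and (10) imply
$$\theta^TP(x)P(y)^T\theta\ge\rho/4\qquad(|\theta|=1).$$
Hence $|P(y)^T\theta|\ge\rho L^{-a_1}/4$, and
$$\|P(y)\|,\quad\|M\|,\quad\|(P(y)P(y)^T)^{-1}\|,\quad\|(P(x)P(y)^T)^{-1}\|\ \le L^a.\tag{17}$$
On the ball for $z$ in (16), the coefficients $H$ and $u$ are Lipschitz in $z$. Their Lipschitz constants are at most finite $\mathcal F_{t_1}$-measurable multiples of $1+\|\Gamma_t\|$ and $1+\|\Gamma_t\|^2$, respectively. Since $\int_0^1\|\Gamma_t\|^2dt<\infty$, localization gives a unique solution up to $\tau$.

*It reaches the level set.* On $[t_1,\tau)$, Itô's formula and (15) give
$$d\big(Q(y)-Q(x)\big)=\big(MU^0-J(x)S^\perp\Delta+P(y)H\big)dB+\big(\alpha+\beta+P(y)u\big)dt=\Big(\mathbb E\alpha-\frac\Xi{1-t_1}\Big)dt.$$
By (12) and the definition of $\Xi$,
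$$Q(y_1)=Q(x_1)\qquad\text{on }\{\tau=1\}.\tag{18}$$

*The correction is small.* Let $z^*=\sup_t|z_t|$ and $\mathcal U=\int_0^1|u_t|(1-t)^{-1/2}dt$. From (10), (15), (17) and Lemma 4(a),(c),
$$\|H\|_\star\le\sqrt m\,\mathsf s+\sqrt\delta\,z^*\mathsf c.$$
As $m\delta\le1$ and $\sqrt\delta z^*\le1$, the variable $\sqrt\delta\|H\|_\star$ is moderate. Next,
$$\beta_j=\langle R^{1/2}A_j,HU^{0T}\rangle+\tfrac12\langle R^{1/2}A_jR^{1/2},HH^T\rangle.$$
For a unit vector $\theta$, Lemma 3 shows that $\sum_j\theta_jR^{1/2}A_j$ has Frobenius norm at most $1$ and operator norm at most $\sqrt\delta$. Thus
$$|\beta_t|\le\|H_t\|_F\big(\|U_t^0\|+\sqrt\delta\,\|H_t\|_F\big).$$
The Cauchy–Schwarz inequality gives $\int_0^1|\beta_t|(1-t)^{-1/2}dt\le\|H\|_\star\mathsf c$. Together with Lemma 4(d), this yields
$$\|H\|_\star+\mathcal U\le\sqrt m\,\mathsf s+\sqrt\delta\,z^*\mathsf c.\tag{19}$$

The Burkholder–Davis–Gundy (BDG) inequality gives $\|z^*\|_q\le C\sqrt q\,\big\|\,\|H\|_\star+\mathcal U\big\|_q$ for $q\ge2$. Using $\sqrt\delta z^*\le1$ in (19), we see first that $z^*/\sqrt m$ is moderate. Taking $q=2$ and applying (13) then gives
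$$\mathbb E(z^*)^2\le L^a\big(md+\delta\,\mathbb E(z^*)^2\big).$$
For $k\ge a+1$ the last term can be absorbed. Hence
$$z^*+\|H\|_\star+\mathcal U\le\sqrt m\,\mathsf s.\tag{20}$$

The second and third quantities in (16) are now both at most $\sqrt{m\delta}\,\mathsf c=L^{-k/2}\mathsf c$, uniformly in time. No exponent so far depends on $k$. By (14), we can fix an absolute $k$ so large that
$$\mathbb P\{\tau<1\}\le3L^{-L}.\tag{21}$$

### E. The Divergence of the Corrected Vector

If $t<t_1$ or $\tau=t_1$, let $V_t=I$. Otherwise let
$$V_t=I-R^{1/2}P(y_{t\wedge\tau})^\dagger M_{t\wedge\tau}.$$
Since $MR^{1/2}=P(y)-P(x)$, we have
$$I_m-MR^{1/2}P(y)^\dagger=P(x)P(y)^T\big(P(y)P(y)^T\big)^{-1}.$$
Woodbury's identity and (17) therefore give $\|V_t\|,\|V_t^{-1}\|\le L^a$.

Put $Z_t=(U_t-V_t)\mathbf 1_{t<\tau}$. For $t<t_1$ this equals $S\Delta_t$. On $[t_1,\tau)$, (15) gives
$$Z=VS\Delta+R^{1/2}P(y)^\dagger J(x)S^\perp\Delta.$$
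By Lemma 4(c), (10) and (20),
$$\int_0^1\frac{\|Z_t\|_F^2}{1-t}\,dt\le\frac m\delta\,\mathsf s^2,\qquad\sup_t\|V_t-I\|_F\le\sqrt m\,\mathsf s.\tag{22}$$

It remains to control $V_t$ near $t=1$. Fix $t\ge t_1$. By BDG, Lemma 3 and (9), the Frobenius oscillations of $P(x)$ and $M^0$ on $[t,1]$ are at most $\sqrt{m(1-t)}\,\mathsf c$. Also
$$\int_t^1\|H_s\|_F^2\,ds\le2\sqrt{1-t}\,\|H\|_\star^2,\qquad\int_t^1|u_s|\,ds\le\sqrt{1-t}\;\mathcal U.$$
So the oscillation of $z$ on $[t,1]$ is at most $\sqrt m(1-t)^{1/4}\mathsf c$.

Under (17), $V$ is an $L^a$-Lipschitz function of $(P(y),M)$ in the Frobenius norm. Using (10) and $P(y)=P(x)+MR^{1/2}$, we obtain
$$\|V_t-V_1\|_F\le\sqrt m\,(1-t)^{1/4}\mathsf c.$$
Use this bound for $1-t<e^{-2L}$, and (22) elsewhere. Since $e^{-L}\le d$,
$$\int_0^1\frac{\|V_t-V_1\|_F^2}{1-t}\,dt\le m\big(L\,\mathsf s^2+e^{-L}\mathsf c^2\big)\le m\,\mathsf s^2.\tag{23}$$

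Apply Lemma 2 to $V$, $Z$ and the drift $R^{1/2}u$. On $\{\tau=1\}$ we have $Y^\circ=y_1$. By (20), (22) and (23),
$$\mathcal C\le\sqrt{m/\delta}\,\mathsf s=mL^{k/2}\mathsf s.$$
Take $q=L$ and $\Theta=m^2L^{a}$ with $a$ sufficiently large. Lemma 2 gives the second and third bounds of (6), and $\mathbb P\{Y\ne Y^\circ\}\le L^{-L}$. By (18) and (21),
$$\mathbb P\{Q(Y)\ne Q(x_1)\}\le4L^{-L}\le e^{-L}.$$
No constant depends on $N$, $Q$ or $\eta$. This proves Proposition 1. ■

## IV. Safe Approximations

### A. Feasible Set Comparison

Let $\mathcal W_0(p)$ be the feasible set of (1). Let $\mathcal W_g(p)$ be the corresponding set with $G$ in place of $\xi$.

**Corollary 1.** *Under Assumption 1, put*
$$p_*=\max\Big\{\phi(p,d_m),\ \ p-\sqrt{d_m/2},\ \ \exp\big(-Cm^2\log^a(2m/p)\big)\Big\}.$$
*Then, in every dimension $N$,*
$$\mathcal W_g(p_*)\subset\mathcal W_0(p)\subset\mathcal W_g\big(p+\sqrt{d_m/2}\big).$$

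*Proof:* The first candidate for $p_*$ is safe by (3) and (4). Pinsker's inequality gives the second candidate and the right inclusion. For the third, take $L=\max\{C\log(2+m),\log(2/p)\}$ in (5). A Gaussian outage of at most $\frac14p^2e^{-2m^2L^a}$ then implies a true outage of at most $p$. ■

For fixed $K$ and $m$, both Gaussian levels tend to $p$ as $d\to0$, uniformly over dimensions and constraints. For small $p$, the third candidate is only quasi-polynomially small in $p$, whereas (2) is exponentially small in $1/p$.

### B. Density Fitting: t-Distribution vs. Gaussian

Now let the true uncertainty be $r\xi$, where $r>0$ is a random scale independent of $\xi$. Fit it by $r'G$, with $r'>0$ independent of $G$. A constant $r'=\sigma$ is a Gaussian fit. The choice $r'=\sigma/\sqrt s$, with $s\sim\chi^2(\nu)/\nu$, is the real form of the multivariate t fit in [1].

Let $\xi_1,\xi_2,\ldots$ satisfy Assumption 1, and let the laws of $r,r'$ be fixed as $N$ varies. Define the worst-case radius
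$$\mathcal D(r')=\sup_{N\ge1}\ \sup_{Q:\mathbb R^N\to\mathbb R^m\ \mathrm{quadratic}}D\big(Q(r\xi)\,\|\,Q(r'G)\big).$$

**Theorem 2.** *In this model,*
$$D(r\|r')\le\mathcal D(r')\le D(r\|r')+d_m.$$

*Proof:* For each value of the scale, $x\mapsto Q(rx)$ is quadratic. By the chain rule and Theorem 1, the divergence of $(r,Q(r\xi))$ from $(r',Q(r'G))$ is at most $D(r\|r')+d_m$. Discarding the scale gives the upper bound.

For the lower bound take $Q(x)=(|x|^2/N,0,\ldots,0)$. By the law of large numbers, the first components converge in law to $r^2$ and $r'^2$. The divergence is jointly lower semicontinuous, and $D(r^2\|r'^2)=D(r\|r')$. ■

**Corollary 2.** *(i) If $r=1$, the moment-matched Gaussian has $\mathcal D\le d_m$, while every multivariate t fit with fixed finite $\nu$ has $\mathcal D=\infty$.*

*(ii) Suppose that $v=r^{-2}$ has a density with finite differential entropy, and that $\mathbb Ev+\mathbb E|\log v|<\infty$. Then every Gaussian fit $\sigma G$ has $\mathcal D=\infty$, while every t fit has $\mathcal D<\infty$. With $\psi$ the digamma function, the parameters*
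$$\sigma^{-2}=\mathbb Ev,\qquad\log\frac\nu2-\psi\Big(\frac\nu2\Big)=\log\mathbb Ev-\mathbb E\log v\tag{24}$$
*minimize $\mathcal D$ over t fits to within $d_m$.*

*Proof:* A point mass and a continuous law have infinite divergence in either direction. For a t fit, $r'^{-2}$ is Gamma distributed with shape $\nu/2$ and mean $\sigma^{-2}$. The hypotheses in (ii) make the divergence of $v$ from this law finite. Minimizing it over the two parameters gives the Gamma likelihood equations (24). Their solution is unique, since $\log x-\psi(x)$ decreases from $\infty$ to $0$. Apply Theorem 2. ■

Under this criterion the common scale decides between the two fits. Marginal tails heavier than Gaussian, such as Logistic tails, do not by themselves favor the multivariate t.

## V. Application in a Wireless Communication System

In the downlink model of [1], the MSE of user $k$ is
$$\|\mathbf F_k(\hat{\mathbf H}_k+\boldsymbol\Delta_k)\mathbf G-\mathbf D_k\|_F^2+\mathrm{Tr}(\mathbf F_k\mathbf R_k\mathbf F_k^H).$$
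Here $\mathbf G$ is the precoder, $\mathbf F_k$ the equalizer, $\hat{\mathbf H}_k$ the channel estimate, $\boldsymbol\Delta_k$ its error, $\mathbf D_k$ a selection matrix and $\mathbf R_k$ the noise covariance.

Suppose that the real and imaginary parts of the errors form a linear image of a vector satisfying Assumption 1. Each MSE is then a quadratic function of that vector. By Corollary 1 with $m=1$, any safe approximation of the Gaussian constraint at level $p_*$ is safe for the true constraint at level $p$. The level $p_*$ does not depend on the number of antennas. The same holds for the indefinite quadratic constraints that describe signal-to-interference ratios. For the joint outage of several users, $m$ is the number of users.

For comparison, a standardized Logistic entry has $K=2$ and
$$d=\tfrac12\log(2\pi e)-2-\log(\sqrt3/\pi)\approx0.01436.$$
With 256 transmit antennas and one receive antenna there are 512 real entries, so the full-vector radius is about $7.35$. It turns $p=0.1$ into a Gaussian target below $10^{-32}$, and this target decays exponentially as antennas are added. Corollary 1 shows that the decay is an artifact of the radius.

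## VI. Sharpness and Discussion

**Proposition 2.**

*(i) Up to the logarithm, the factor $m^2d$ in (4) cannot be reduced below order $md$.*

*(ii) For $K=2$ and $m=1$, there are examples with $d\to0$ and $D(Q(\xi)\|Q(G))\ge c\,d\log^2(1/d)$.*

*(iii) Under Assumption 1 there is no dimension-free bound for cubic polynomials.*

*(iv) For isotropic log-concave vectors with dependent entries, there is no dimension-free bound for quadratic forms.*

*Proof:* (i) Take $Q(x)=(x_1,\ldots,x_m)$ and entries whose divergence is exactly $d$.

(ii) For large $b$, put $\epsilon=e^{-b}$ and give every entry the law
$$(1-\epsilon)\,\mathcal N(0,s^2)+\tfrac\epsilon2\,\mathcal N(b,1)+\tfrac\epsilon2\,\mathcal N(-b,1),\qquad s^2=1-\frac{\epsilon b^2}{1-\epsilon}.$$
It has variance one and density at most $2e^{-|x|}$. By convexity of the divergence, $d=\epsilon b^2$ is admissible.

Let $N=\lfloor b^2/4\rfloor$ and $Q(x)=|x|^2$. The event $\{Q\ge b^2\}$ has true probability $p_0\ge N\epsilon/4$. Its Gaussian probability is $p_1\le2^{N/2}e^{-b^2/4}\le e^{-b^2/8}$. Hence
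$$D(Q(\xi)\|Q(G))\ge p_0\log(p_0/p_1)-p_0\ge c\,\epsilon b^4\ge c\,d\log^2(1/d).$$

(iii) Take identically distributed entries with $\mathbb E\xi_1^3\ne0$. Then $N^{-1}\sum_ix_i^3$ converges to different constants under the two laws. By lower semicontinuity the divergence tends to infinity.

(iv) Let $\xi$ be uniform on the ball of radius $\sqrt{N+2}$. Then $(|x|^2-N)/\sqrt N$ converges in law to $0$ under $\xi$ and to $\mathcal N(0,2)$ under $G$. Again the divergence tends to infinity. ■

*Remark 1.* We have not determined the optimal dependence on $m$, which lies between $m$ and $m^2$ up to logarithms. The constants $a$ and $C(K)$ have not been evaluated. The results establish independence of the dimension, but do not yet give a numerical radius for a particular system.

## VII. Conclusions

For independent standardized entries with bounded, exponentially decaying densities, a fixed number of quadratic functions retains no more divergence from the Gaussian than a single entry does, up to constant and logarithmic factors. Quadratically perturbed CCP with such uncertainty therefore has a fitted Gaussian safe approximation whose outage target is independent of the dimension. When a common random scale is present, the worst-case comparison of t and Gaussian fits reduces, up to $d_m$, to fitting that scale.

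## Appendix A: Proof of Lemma 1

We construct each entry on its own space and take the product. Drop the index $i$, and let $\varphi$ be the standard normal density.

We use the following properties of the Föllmer process [12], [13, Section 2]. There is a Markov process $dX=v\,dt+dB$ with $X_0=0$ and $X_1\sim f$, which is a Brownian bridge given $X_1$. With $\Gamma_t=\mathrm{Var}(X_1|\mathcal F_t)/(1-t)$,
$$\mathbb E[X_1|\mathcal F_t]=\int_0^t\Gamma\,dB,\qquad dv=\frac{\Gamma-1}{1-t}\,dB,\qquad\mathbb E\mathcal E=2D(\xi_i\|G_1).$$
Its likelihood process is $\Pi_t=\exp(\int_0^tv\,dB+\frac12\int_0^tv^2ds)$, and $\Pi_1=(f/\varphi)(X_1)$.

*Bounds on $\Gamma$.* The conditional variance is at most $\mathbb E[X_1^2|\mathcal F_t]$. It is also at most $\mathbb E[(X_1-X_t/t)^2|\mathcal F_t]$, and $X_1-X_t/t\sim\mathcal N(0,(1-t)/t)$. Using these for $t\le1/2$ and $t>1/2$, respectively, gives $\|\Gamma_t\|_q\le Cq^2$.

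The Gaussian channel bound gives $I(X_1;X_t)\le-\frac12\log(1-t)$. The entropy of $X_1$ is at least $\frac12\log(2\pi e)-d$. Since mean square error dominates conditional entropy power, $\mathbb E\Gamma_t\ge e^{-2d}\ge c$.

*Moments of $\mathcal E$.* For every stopping time $\tau\le1$,
$$\mathbb E\Big[\int_\tau^1\frac{(\Gamma_t-1)^2}{1-t}\,dt\,\Big|\,\mathcal F_\tau\Big]\le\mathbb E\Big[\int_\tau^1v_t^2\,dt\,\Big|\,\mathcal F_\tau\Big]=2\,\mathbb E\Big[\log\frac{\Pi_1}{\Pi_\tau}\,\Big|\,\mathcal F_\tau\Big]\le\mathbb E[\zeta|\mathcal F_\tau],$$
where $\zeta=2\log_+\Pi_1+2\sup_t\log(1/\Pi_t)$. The first term is at most $C+X_1^2$. The second has an exponential tail, because $1/\Pi$ is a positive supermartingale starting at one. So $\|\zeta\|_q\le Cq^2$.

Garsia's lemma [18, Chapter VI] states that a continuous increasing process starting at zero, whose conditional remaining increments satisfy this bound, has terminal $q$-norm at most $q\|\zeta\|_q$. Thus $\|\mathcal E\|_q\le Cq^3$.

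*Time change.* Let $\sigma_t=(\mathbb E\Gamma_t^2)^{1/2}\in[c,C]$. Use the new time $t'=\int_0^t\sigma_s^2ds$, the Brownian motion $\int\sigma\,dB$ and the integrand $\Gamma/\sigma$. Since $\int_0^1\sigma_s^2ds=1$, the quantities $1-t'$ and $1-t$ are comparable. Also $(\sigma_t-1)^2\le\mathbb E(\Gamma_t-1)^2$. The new $\mathcal E$ is therefore at most $C(\mathcal E+\mathbb E\mathcal E)$. All the preceding bounds persist, and now $\mathbb E\Gamma_t^2=1$.

*Equal correlations.* Put $\rho_i=\int_0^1\mathbb E\Gamma_{i,t}\,dt\in[c,1]$ and $\rho=\min_i\rho_i$. Then $1-\rho_i\le\frac12\mathbb E\mathcal E_i\le Cd$. Choose $s_i$ with $2\int_0^{s_i}\mathbb E\Gamma_{i,t}\,dt=\rho_i-\rho$. As $c\le\mathbb E\Gamma_{i,t}\le1$, we have $s_i\le Cd$ and $1-s_i\ge\rho$.

Reverse the signs of both $\Gamma_i$ and $dB_i$ on $[0,s_i]$. This leaves $x_i$ unchanged and makes its terminal correlation with $B_i$ equal to $\rho$. It adds at most $\rho^{-1}\int_0^{s_i}(1+|\Gamma_{i,t}|)^2dt$ to $\mathcal E_i$, so both bounds on $\mathcal E_i$ persist.

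## Appendix B: Proof of Lemma 2

We first construct a martingale close to $\int V\,dB$ whose terminal law is exactly Gaussian. Let $W=VV^T$ and $\lambda=1/(2\kappa^4)$, and solve
$$(1-t)\,\frac{d\bar W}{dt}=\lambda(W-\bar W),\qquad\bar W_0=I.$$
The matrix $\bar W_t$ is an average of $I$ and past values of $W$, so $\kappa^{-2}I\preceq\bar W\preceq\kappa^2I$. Put
$$\Sigma_t=(1-t)\bar W_t,\qquad\tilde W=-\frac{d\Sigma}{dt}=(1+\lambda)\bar W-\lambda W,\qquad\tilde V=\tilde W^{1/2}W^{-1/2}V.$$
Then $\frac12\kappa^{-2}I\preceq\tilde W\preceq2\kappa^2I$, $\tilde V\tilde V^T=\tilde W$, and $\int_0^1\tilde W\,dt=I$.

Let $\|\cdot\|_\circ$ be the $L^2(dt/(1-t))$ norm of the Frobenius norm. In the time $s=-\log(1-t)$, the difference $\bar W-W_1$ equals $e^{-\lambda s}(I-W_1)$ plus the convolution of $W-W_1$ with $\lambda e^{-\lambda s}$. Young's inequality gives, pathwise,
$$\|\bar W-W\|_\circ\le(2\lambda)^{-1/2}\|I-W_1\|_F+2\|W-W_1\|_\circ\le C\kappa^3\mathcal C.$$
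Since $W^{-1/2}V$ is orthogonal,
$$\|\tilde V-V\|_F=\|\tilde W^{1/2}-W^{1/2}\|_F\le\kappa\|\tilde W-W\|_F\le2\kappa\|\bar W-W\|_F.$$
Hence $E:=V+Z-\tilde V$ satisfies $\|E\|_\circ\le C\kappa^4\mathcal C$.

Next we turn the error into a drift. Define
$$g_t=\int_0^t\Sigma_s^{-1}(E_s\,dB_s+u_s\,ds),\qquad v_t=\tilde V_t^Tg_t.$$
As an element of $L^2([0,1];\mathbb R^N)$, the stochastic part of $g$ is the terminal value of a martingale with quadratic variation
$$\int_0^1(1-s)\|\Sigma_s^{-1}E_s\|_F^2\,ds\le\kappa^4\|E\|_\circ^2.$$
By Minkowski's inequality, the other part has norm at most $\kappa^2\int_0^1|u_s|(1-s)^{-1/2}ds$. Thus BDG gives
$$\Big\|\Big(\int_0^1|v_t|^2dt\Big)^{1/2}\Big\|_q\le C\kappa^7\sqrt q\,\|\mathcal C\|_q.\tag{25}$$

Integration by parts yields $\Sigma_tg_t=\int_0^t(E\,dB+u\,ds)-\int_0^t\tilde Vv\,ds$. The right side converges as $t\to1$. Its limit is zero, since $|\Sigma_tg_t|\le\kappa^2(1-t)|g_t|$ and $g$ is square integrable. Therefore
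$$Y^\circ=\int_0^1\tilde V\,(dB+v\,dt).$$

Let $v'$ equal $v$ until $\int|v|^2dt$ reaches $\Theta$, and zero afterwards. Put $Y=\int_0^1\tilde V(dB+v'dt)$. The bound on $\mathbb P\{Y\ne Y^\circ\}$ follows from (25).

Define $d\tilde{\mathbb P}=\exp(-\int v'^TdB-\frac12\int|v'|^2dt)\,d\mathbb P$. By Girsanov's theorem, under $\tilde{\mathbb P}$ the vector $Y$ is the terminal value of a continuous martingale with terminal bracket $I$. It is therefore standard Gaussian. Data processing gives $D(Y\|G)\le\frac12\mathbb E\int|v'|^2dt$, which (25) bounds. Finally $\mathbb E[d\mathbb P/d\tilde{\mathbb P}]\le e^\Theta$, and the Cauchy–Schwarz inequality gives the bound on $\mathbb P\{Y\in\mathcal B\}$.

## Appendix C: Proof of Lemma 4

We use the following standard inequalities, for $q\ge2$.

- **(I1)** A continuous Hilbert-valued martingale $X$ starting at zero satisfies $\|\sup_t|X_t|\|_q\le C\sqrt q\,\|\langle X\rangle_1^{1/2}\|_q$ (BDG).
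- **(I2)** Independent Hilbert-valued variables satisfy $\|\sum_i(X_i-\mathbb EX_i)\|_q\le C\sqrt q\,\|(\sum_i|X_i|^2)^{1/2}\|_q$ (symmetrization and Khintchine's inequality).
- **(I3)** For fixed matrices $C_i$ and independent signs $\epsilon_i$, the noncommutative Khintchine inequality [19] gives
$$\mathbb E\Big\|\sum_i\epsilon_iC_i\Big\|^{2q}\le(Cq)^q\Big[\mathrm{Tr}\Big(\sum_iC_iC_i^T\Big)^q+\mathrm{Tr}\Big(\sum_iC_i^TC_i\Big)^q\Big].$$
- **(I4)** If $T_i\succeq0$, $\sum_iT_i\preceq I$ and $c_i\ge0$, then $\mathrm{Tr}(\sum_ic_iT_i)^q\le\sum_ic_i^q\,\mathrm{Tr}\,T_i$. This is Jensen's inequality applied to each eigenvector.

Let $\omega_i=\sum_j|e_i^TS^\perp\bar A_j|^2$. By (9), $\sum_i\omega_i\le2m$. Write $\bar x=(x,1)$.

*(a)* Suppose that matrices $C_i$ with $m$ rows satisfy $\sum C_iC_i^T\preceq2I$ and $\sum C_i^TC_i\preceq2I$. Let $X$ be $x$ or $B$. Doob's inequality, symmetrization, (I3) and (I4) give
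$$\mathbb E\sup_t\Big\|\sum_iX_{i,t}C_i\Big\|^{2q}\le(Cq)^q\,m\max_i\mathbb E|X_{i,1}|^{2q}.$$
By (7), this supremum is moderate.

The coefficient of $\bar x_i$ in $P(x)$ has rows $(F_je_i)^T$. By Lemma 3, the two sums are $I$ and $\delta(I-R)$. In particular the constant term has norm at most one.

Also $M^0=\sum_i(B_i-x_i)C_i$, where $C_i$ has rows $e_i^TS^\perp A_j$. The first sum is the Gram matrix of the $S^\perp A_j$, which is at most $2I$. The second is $\sum_jA_jS^\perp A_j\preceq2m\delta I$. This proves the first claim.

By (I4), $\|S\Delta_t\|^{2q}\le\mathrm{Tr}(S\Delta_t^2S)^q\le\sum_iS_{ii}|\Delta_{i,t}|^{2q}$. As $\mathrm{Tr}\,S\le e^L$, the norm $\|U_t^0\|$ is moderate.

*(b)* Let $T$ be a fixed matrix, and let $(X,\Gamma')$ be $(x,\Gamma)$ or $(B,I)$. By Itô's formula, $x_t^TTX_t-\mathbb E\,x_t^TTX_t$ equals
$$\int_0^t\sum_i\big[\Gamma_i(TX)_i+\Gamma_i'(T^Tx)_i\big]dB_i+\int_0^t\sum_iT_{ii}\big(\Gamma_i\Gamma_i'-\mathbb E\Gamma_i\Gamma_i'\big)ds.$$
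At each time, (I2) gives $|(TX)_i|\le|e_i^TT|\,\mathsf c$ and $|(T^Tx)_i|\le|Te_i|\,\mathsf c$. By (I1) and (I2), the supremum of the absolute value of the display is at most $\|T\|_F\,\mathsf c$. Linear forms obey the same bound.

The $(j,l)$ entry of $\Lambda_t$ is $\bar x_t^TF_j^TF_l\bar y_t^0$, so its centered supremum is at most $\|F_j^TF_l\|_F\,\mathsf c$. The first claim follows from
$$\sum_{j,l}\|F_j^TF_l\|_F^2=\mathrm{Tr}\Big(\sum_jF_jF_j^T\Big)^2\le m\delta.$$

Next, $\mathbb E\bar y_t^0\bar x_t^T$ differs from $(S+\rho S^\perp)\oplus1$ by at most $2(1-t)$ in operator norm. For $F_\theta=\sum_j\theta_jF_j$ we have $\mathrm{Tr}\,F_\theta^TF_\theta=1$. Hence $\theta^T(\mathbb E\Lambda_t)\theta\ge\rho-2(1-t)\ge\rho/2$ for $t\ge t_1$.

*(c)* In the Frobenius norm, the martingale $M^0$ has quadratic variation at most $\sum_i\omega_i\mathcal E_i$. Each $\mathcal E_i^{1/2}$ is small, so (I1) gives the first claim.

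The vector $J(x)S^\perp e_i$ is affine in $x$, and its squared coefficients sum to $\omega_i$. Thus $\sup_t|J(x_t)S^\perp e_i|\le\sqrt{\omega_i}\,\mathsf c_i$. The first integral is at most $\sum_i\omega_i\mathsf c_i^2\mathcal E_i$, which is at most $m\mathsf s^2$ by (13). The second integral equals $\sum_iS_{ii}\mathcal E_i$, and (9) applies.

*(d)* Substituting $U^0=\Gamma-S^\perp\Delta$ into (11) gives $\alpha=\sum_i\alpha^{(i)}$, where
$$\alpha^{(i)}_j=-(S^\perp A_j)_{ii}\,\Delta_i\Gamma_i+\tfrac12(S^\perp A_jS^\perp)_{ii}\,\Delta_i^2.$$
These processes are independent, and $|\alpha^{(i)}|\le\sqrt{\omega_i}\,|\Delta_i|(1+2|\Gamma_i|)$.

On the product of the probability space with $([0,1],dt/(2\sqrt{1-t}))$, the variable $|\Delta_i|$ is small and $1+2|\Gamma_i|$ is moderate. Applying (13) there gives $\|\alpha^{(i)}\|_\star\le\sqrt{\omega_i}\,\mathsf s$. Then (I2) gives $\|\alpha-\mathbb E\alpha\|_\star\le\sqrt m\,\mathsf s$. Finally, by (11),
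$$\Xi=\int_0^{t_1}(\alpha-\mathbb E\alpha)\,dt+\int_0^{t_1}\big(M^0U^0-J(x)S^\perp\Delta\big)dB.$$
Parts (a), (c) and (I1) give $|\Xi|\le\sqrt m\,\mathsf s$.
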